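# Expand the Product: A Short Proof of Geometric Convergence under Weight-Spectrum Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) support their preconditioning (PC) layer with a theorem on pyramidal deep linear networks: while the singular values of every layer stay in a fixed positive interval, gradient descent contracts the loss at an explicit rate. We give a one-page proof, with the same hypotheses, learning rates and contraction factor. It multiplies out the updated weights and applies the Cauchy–Schwarz inequality once. It needs no tangent kernel, Lipschitz estimate or descent lemma. Because it uses the spectral bounds only at the current iterate, it also covers the last step asserted in the theorem, which the original argument does not reach.

## 1 Introduction

Controlling the singular values of weight matrices is a way to stabilize the training of deep networks. A recent example is the PC layer of Wang et al. (2026), which reshapes these values with a matrix polynomial. Their main theorem explains the benefit in a linear model: along a trajectory with well-conditioned weights, each gradient step multiplies the loss by at most $1-\eta\mu$.

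Their proof takes seven lemmas. Three locate the spectrum of the neural tangent kernel (NTK), one gives a Polyak–Łojasiewicz (PL) inequality, and three give Lipschitz bounds for the network, its Jacobian and the gradient. An integration between consecutive iterates then yields descent, provided that both iterates obey the upper spectral bounds. We ask two questions:

*(i) Can the contraction be read directly from the update rule, with no loss in the constants?*

*(ii) Is it enough to control the weights at the start of the step?*

Both answers are yes. Our contributions are as follows.

- **A direct proof.** We replace the seven lemmas and the integration by one calculation with the residual matrix. The complete proof is in Appendix B and invokes no earlier convergence result.
- **The full range of iterations.** The theorem assumes bounds on $\theta(0),\dots,\theta(T)$ and also asserts contraction from $\theta(T)$ to $\theta(T+1)$. For that step, the original proof would need a bound on $\theta(T+1)$, which is not assumed. Our proof treats all steps alike.

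Expanding the updated product is an established technique (Arora et al., 2019; Du and Hu, 2019). What we add is a way to absorb all its higher-order terms at the stated learning rate.

## 2 Motivation: From Smoothness to Product Expansion

**Why a smoothness argument needs two points.** A smoothness bound must hold on the whole segment traversed by a step, and a step can leave the region where the weights are controlled. For example, take a scalar network with input $1$, label $2$, and all weights and spectral bounds equal to $1$. After one step, every weight is $1+\eta$.

**Why an expansion needs only one.** The output is linear in each layer separately. The new output is therefore a finite sum of products of *old* weights and their gradients. If $\delta$ is the sum of the step lengths over the layers, the terms of order $k$ have total size at most $c\delta^k/k!$, with one constant $c$ for all $k$.

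**Where the room comes from.** All $L$ layers contribute to the first-order decrease of the loss. The rate $1-\eta\mu$, however, requires only half of the contribution of the widest layer. Everything else can be spent on error terms. Cauchy–Schwarz shows that this pays for a remainder of size $\frac{L}{L+1}c\delta^2$, which is enough because $\delta\le1$ and $\sum_{k=2}^L 1/k!\le 1-1/L$.

## 3 Theory: Why Does the Current Iterate Suffice?

**Setting.** Let $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. The inputs and labels are the columns of $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_L\times n}$. The loss and the iteration are
$$
\mathcal L(\theta)=\tfrac12\|W_L\cdots W_1X-Y\|_F^2,\qquad \theta(t+1)=\theta(t)-\eta\nabla\mathcal L(\theta(t)).
$$
For a $p\times q$ matrix, $\sigma_{\min}$ is the least of its $\min(p,q)$ singular values. We keep both assumptions of Wang et al. (2026).

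**Assumption 1 (Pyramidal architecture).** For some $r\in\{1,\dots,L\}$, the widths satisfy $d_0\le\dots\le d_r$ and $d_r\ge\dots\ge d_L$.

**Assumption 2 (Non-degenerate inputs).** The columns of $X$ are linearly independent. In particular, $n\le d_0$.

Fix numbers $\tau_l\ge1\ge\mu_l>0$ and put
$$
\mathcal R=\{\theta:\ \mu_l\le\sigma_{\min}(W_l)\ \text{ and }\ \sigma_{\max}(W_l)\le\tau_l\ \text{ for all }l\}.
$$

**Theorem 1 (Geometric convergence; Wang et al., 2026, Theorem 1).** *Let Assumptions 1 and 2 hold, and set*
$$
\beta=\Big(\prod_{l=1}^L\tau_l\Big)^2\Big(\sqrt{2\mathcal L(\theta(0))}+\|X\|_F\Big)L\,\sigma_{\max}(X),\qquad
\mu=\Big(\prod_{l=1}^L\mu_l\Big)^2\sigma_{\min}(X)^2 .
$$
*If $0<\eta\le1/\beta$ and $\theta(0),\dots,\theta(T)\in\mathcal R$, then*
$$
\mathcal L(\theta(t+1))\le(1-\eta\mu)\,\mathcal L(\theta(t))\qquad\text{for all }t\in\{0,1,\dots,T\}.
$$
*For $\eta=1/\beta$, the factor is $1-\mu/\beta$.*

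**Proof sketch.** (i) The gradient of layer $r$ is the residual multiplied by tall matrices on the left and wide matrices on the right, so it cannot be small. (ii) Multiplying out the update gives a linear term and a remainder, both controlled by the step length. (iii) Half of the contribution of layer $r$ gives the rate, and the rest absorbs the errors. Appendix B contains the details.

**Dependence on conditioning.** Put $\kappa_{\mathcal R}=(\prod_l\tau_l/\mu_l)^{1/L}$. Then $\beta/\mu=C\kappa_{\mathcal R}^{2L}$, where
$$
C=L\,\sigma_{\max}(X)\big(\sqrt{2\mathcal L(\theta(0))}+\|X\|_F\big)\big/\sigma_{\min}(X)^2 .
$$
The complexity bound of Wang et al. follows (Appendix C).

**Corollary 1 (Iteration complexity).** *In Theorem 1, let $\eta=1/\beta$ and $0<\epsilon<\mathcal L(\theta(0))$. If $T\ge C\kappa_{\mathcal R}^{2L}\log(\mathcal L(\theta(0))/\epsilon)$, then $\mathcal L(\theta(T))\le\epsilon$.*

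This corollary uses only the steps $t<T$, so the gap at $t=T$ does not affect its original derivation.

## 4 Related Work

**Smoothness and the PL inequality.** The closest work is Wang et al. (2026), to whom Theorem 1 and Corollary 1 are due. They follow the scheme of Polyak (1963), as do Nguyen and Mondelli (2020) for nonlinear pyramidal networks. For linear residual networks, Zou et al. (2020) use a restricted smoothness property and obtain a learning rate of the form (1) below, up to an unspecified absolute constant. In contrast, we never estimate the smoothness of the loss.

**Gradient bounds from one layer.** The lower bound in our Step 1 is known. It appears for pyramidal networks in Nguyen and Hein (2018) and Nguyen and Mondelli (2020, Lemma 4.1), and in NTK form in Wang et al. (2026, Lemma 3). Nguyen (2021) gives a short NTK-free convergence proof for ReLU networks that also takes its rate from one layer. That proof treats the other layers as a perturbation, so it needs the chosen layer to dominate them. Theorem 1 has no such hypothesis, and we use the decrease that the other layers produce.

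**Expanding the updated product.** Arora et al. (2019) and Du and Hu (2019) split a step into a linear term and higher-order terms; see also the one-step analysis of Wu et al. (2019). We borrow this decomposition. From Du and Hu we also take the idea of adding the remainder to the norm of the residual before squaring. Our argument differs from theirs in two ways.

1. **How the remainder is measured.** They bound each gradient by a multiple of the residual norm. We keep the actual length of the step.
2. **What pays for it.** They compare the remainder with the contraction supplied by the least eigenvalue of a Gram matrix. In the present setting, that comparison would force $\eta$ to shrink with $\mu$. We charge the remainder to the actual first-order decrease through (5), which allows every $\eta\le1/\beta$.

## 5 Conclusion and Limitations

The convergence theorem behind the PC layer follows from the gradient formula, one product expansion and one use of Cauchy–Schwarz. The constants are unchanged, and the last step is included.

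The limitations of the statement remain. Membership of the iterates in $\mathcal R$ is a hypothesis, the network is linear, and the algorithm is plain gradient descent without the PC reparameterization. Our expansion relies on multilinearity, so nonlinear networks would need a different argument.

## References

- S. Arora, N. Cohen, N. Golowich and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. *ICLR*, 2019. arXiv:1810.02281.
- S. S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019. arXiv:1901.08572.
- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021. arXiv:2101.09612.
- Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. *ICML*, 2018.
- Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020. arXiv:2002.07867.
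- B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3(4):643–653, 1963.
- S. Wang, T. Fang, H. Zhang, Y. Zhang, K. Zhao, A. Schwing and R. Sun. PC Layer: Polynomial weight preconditioning for improving LLM pre-training. arXiv:2606.06470, 2026.
- L. Wu, Q. Wang and C. Ma. Global convergence of gradient descent for deep linear residual networks. *NeurIPS*, 2019. arXiv:1911.00645.
- D. Zou, P. M. Long and Q. Gu. On the global convergence of training deep linear ResNets. *ICLR*, 2020. arXiv:2003.01094.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert,\ \langle\cdot,\cdot\rangle$ | Frobenius norm and inner product |
| $W_l,\ g_l$ | weight of layer $l$ and gradient $\nabla_{W_l}\mathcal L$, both at $\theta(t)$ |
| $E,\ E^+$ | residual $W_L\cdots W_1X-Y$ at $\theta(t)$ and at $\theta(t+1)$ |
| $e$ | $\lVert E\rVert=\sqrt{2\mathcal L(\theta(t))}$ |
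| $c$ | $\tau_1\cdots\tau_L\,\sigma_{\max}(X)$ |

A square matrix counts as both tall and wide.

## Appendix B: Proof of Theorem 1

Fix $t\le T$. If $e=0$, the iterate does not move, so assume $e>0$. By induction on $t$, we have $\mathcal L(\theta(t))\le\mathcal L(\theta(0))$. Since $\tau_l\ge1$ and $\sigma_{\max}(X)\le\|X\|$, this gives
$$
\eta Lc(c+e)\le\eta\beta\le1. \tag{1}
$$

**Step 1: From the weight spectrum to the gradients.** The gradient of layer $l$ is
$$
g_l=W_{l+1}^\top\cdots W_L^\top\,E\,X^\top W_1^\top\cdots W_{l-1}^\top .
$$
Thus $\|g_l\|\le ce$. For $l=r$, Assumptions 1 and 2 make every factor to the left of $E$ tall and every factor to its right wide. A tall matrix $A$ satisfies $\|AM\|\ge\sigma_{\min}(A)\|M\|$, column by column, and the transposed statement holds for a wide matrix on the right. Using $\mu_r\le1$ and (1), we obtain
$$
\|g_r\|^2\ge\mu e^2,\qquad \delta:=\eta\sum_l\|g_l\|\le\eta Lce\le1. \tag{2}
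$$

**Step 2: From the gradients to the new residual.** Multiply out
$$
E^+=(W_L-\eta g_L)\cdots(W_1-\eta g_1)X-Y=E+D_1+\dots+D_L,
$$
where $D_k$ collects the products with exactly $k$ gradient factors. Bound each product using the Frobenius norm for its gradients and the spectral norm for its other factors. Since $\tau_l\ge1$,
$$
\|D_k\|\le c\sum_{|S|=k}\ \prod_{l\in S}\eta\|g_l\|\le\frac{c\,\delta^k}{k!}. \tag{3}
$$
Here $S$ ranges over subsets of $\{1,\dots,L\}$, and the last inequality holds because each product occurs $k!$ times in the expansion of $\delta^k$. As $\delta\le1$ and $\sum_{k=2}^L\frac1{k!}\le\sum_{k=2}^L\frac1{k(k-1)}=1-\frac1L\le\frac L{L+1}$, we get
$$
\|E^+\|\le a+\rho,\qquad\text{where}\quad a:=\|E+D_1\|,\quad \rho:=\frac{L}{L+1}\,c\,\delta^2. \tag{4}
$$

**Step 3: From the new residual to contraction.** In the sum defining $\delta$, split the $r$-th term into two equal halves. Cauchy–Schwarz for the resulting $L+1$ terms, followed by (1), gives
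$$
2\eta\Big(\sum_l\|g_l\|^2-\tfrac12\|g_r\|^2\Big)\ \ge\ \frac{2\delta^2}{(L+1)\eta}\ \ge\ \frac{2L}{L+1}\,c(c+e)\,\delta^2\ \ge\ c^2\delta^2+2e\rho. \tag{5}
$$
The formula for $g_l$ shows that $\langle E,D_1\rangle=-\eta\sum_l\|g_l\|^2$. Hence, by (3) and (5),
$$
a^2+2e\rho\ \le\ e^2-2\eta\sum_l\|g_l\|^2+c^2\delta^2+2e\rho\ \le\ e^2-\eta\|g_r\|^2. \tag{6}
$$
In particular, $2e(a+\rho)\le e^2+a^2+2e\rho\le2e^2$, so $a+\rho\le e$. Now (4), (6) and (2) yield
$$
\|E^+\|^2\ \le\ a^2+2\rho(a+\rho)\ \le\ a^2+2e\rho\ \le\ e^2-\eta\|g_r\|^2\ \le\ (1-\eta\mu)\,e^2 .
$$
Dividing by $2$ proves the claim at step $t$ and completes the induction. ∎

**Remark 1 (A larger learning rate).** The learning rate enters only through (1). Theorem 1 therefore remains true with $\beta$ replaced by $Lc\big(c+\sqrt{2\mathcal L(\theta(0))}\big)$, which is at most $\beta$ and does not involve $\|X\|_F$.

## Appendix C: Proof of Corollary 1

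We have $0<\mu\le\sigma_{\min}(X)^2\le\beta$. Applying Theorem 1 for $t=0,\dots,T-1$ gives
$$
\mathcal L(\theta(T))\le(1-\mu/\beta)^T\mathcal L(\theta(0))\le\exp(-T\mu/\beta)\,\mathcal L(\theta(0)).
$$
Since $\beta/\mu=C\kappa_{\mathcal R}^{2L}$, the right side is at most $\epsilon$ for the stated $T$. ∎
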